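\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Direct estimation of density functionals from order $d^{L/2}$ samples for degree-$L$ log-odds and Gaussian features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Direct estimation rests on the hope that measuring the separation of two classes takes less data than learning to separate them. We prove that in high dimension the square root of the learning sample size can suffice, for decision boundaries of any fixed degree. Let the $d$ features be Gaussian with unknown mean and covariance, and let the log-odds be a polynomial of fixed degree $L\ge2$ with bounded second moment. For every fixed $\varepsilon$ and all sufficiently large $d$, order $d^{L/2}/\varepsilon^2$ samples suffice to estimate the distribution of the log-odds to Wasserstein error $\varepsilon$. One estimate then gives the Bayes error rate and the Kullback--Leibler, squared Hellinger and $D_p$ divergences to error $O(\varepsilon)$. This sample size is optimal in both $d$ and $\varepsilon$, already for the Bayes error, while beating a coin toss by a constant margin takes order $d^L$ samples in the worst case. The estimator uses a data-driven polynomial basis indexed by graphs, which we show to be complete uniformly in the dimension. We also give a version for non-parametric densities with a Gaussian reference, which carries an approximation term. The proof uses compactness, so the required dimension and the finite table used by the estimator are not explicit.
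\end{abstract}

\section{Introduction}

The Bayes error rate and the $f$-divergences describe how well two classes can be told apart. Each is an average of some function of the posterior probability $\eta(\x)$. Wisler, Berisha, Spanias and Hero \cite{wisler} proposed to estimate all such averages from one \emph{data-driven basis}. They showed that label counts in nearest neighbor sets converge to the averages of the Bernstein polynomials of $\eta$, and they reached other functionals through the Weierstrass theorem. No density is fitted along the way.

Their guarantees are asymptotic in fixed dimension, and they leave open what such a basis can do with a finite sample. The question matters most in high dimension, where fitting is expensive. Can a single basis deliver all these functionals while the posterior itself is still far out of reach? Neighborhoods are of little help there. Unless the sample is exponentially large in $d$, standard Gaussian points are pairwise almost orthogonal, and a nearest neighbor is not near.

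We answer the question for Gaussian features and log-odds that are polynomials of fixed degree $L\ge2$ with bounded second moment. This model has order $d^L$ parameters. For each small $\varepsilon$ and all sufficiently large $d$, the sample complexity of estimating the Bayes error to accuracy $\varepsilon$ is
\[
\Theta\big(d^{L/2}/\varepsilon^{2}\big),
\]
and so is that of estimating the entire law of the log-odds (Theorems \ref{thm:main} and \ref{thm:lower}). There is no logarithmic factor, no sparsity or rank assumption, and no condition on the unknown covariance beyond invertibility. Thus for $d^{L/2}\ll N\ll d^L$, all the functionals computed in \cite{wisler} can be estimated consistently from $N$ samples, although in the worst case no learned classifier does appreciably better than chance.

The basis consists of contractions, along graphs, of the Hermite coefficients of $\eta$. At the critical sample size some of these contractions remain noisy. We identify a family of them, the \emph{anchored} ones, whose noise vanishes as $d$ grows. The main step is to show that this family, together with one noisy quadratic statistic, determines the law of the log-odds to within $O(\varepsilon)$.

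Section \ref{sec:setup} fixes the model and Section \ref{sec:basis} introduces the basis. Section \ref{sec:finite} treats its estimation and approximation errors. Section \ref{sec:div} gives the estimator and Section \ref{sec:lower} the lower bounds. Proofs are in the appendices.

\subsection{Related Work}

In fixed dimension, smooth divergences of smooth densities can be estimated at the parametric rate \cite{moon,berrett}. For non-smooth functionals, such as the $L_1$ distance that defines the Bayes error, the classical results give only a logarithmic saving over learning, both on smoothness classes \cite{lns} and on finite alphabets \cite{jhw}. For several structured high-dimensional families, distances have been estimated by first learning the distributions \cite{bgmv}.

The closest work is that of Kong and Valiant \cite{kv}, which builds on \cite{dicker}. For \emph{linear} log-odds and isotropic Gaussian features they estimate the Bayes error with error $O((\sqrt d/N)^{1/2})$. In that case the log-odds is Gaussian, so one quadratic statistic determines its law. Their extensions to nonlinear embeddings concern squared error, and they list more general models and losses as an open direction. For $L\ge2$ the possible laws of the log-odds form an infinite-dimensional family. For $L\ge3$ these laws need not have exponential moments, and their moment problem can be indeterminate \cite{berg}, so the usual passage from moments to laws is unavailable.

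Several of our tools are borrowed. Graph contractions, and the calculation of their variance by counting automorphisms, appear in Kunisky, Moore and Wein \cite{kmw}. Cycle statistics were used for spectrum estimation in \cite{kvspec}, and matrix unfoldings for tensor PCA in \cite{mr}. The decomposition of a Gaussian polynomial into nearly Gaussian building blocks is due to De and Servedio \cite{ds}, after related work of Kane \cite{kane}, and rests on the fourth moment theorem \cite{nualart}. Herry, Malicet and Poly \cite{hmp} used such a decomposition to characterize limit laws; see also Jones \cite{jones} and Assaad \cite{assaad1}. In fixed dimension, graph contractions are used in \cite{assaad2} to identify a polynomial up to an orthogonal map. Our normal approximations use the Malliavin--Stein method \cite{np}, and our lower bound uses the standard mixture argument \cite{ingster}. We claim no novelty for these tools. The contributions here are the anchored family, the stability theorem for it and for the log-odds, and the resulting sample complexity.

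\section{Problem Setup}\label{sec:setup}

We observe $N$ independent pairs $(\x_i,y_i)\in\R^d\times\{0,1\}$. The classes have priors $p_0,p_1$ and densities $f_0,f_1$. Write $f_\x=p_0f_0+p_1f_1$ and $\eta=p_1f_1/f_\x$. As in \cite{wisler}, the targets have the form
\begin{equation}\label{eq:G}
G(f_0,f_1)=\int g(\eta(\x))f_\x(\x)\,d\x .
\end{equation}
Let $\sigma(t)=1/(1+e^{-t})$. Throughout, $L\ge2$ and $R>0$ are fixed and known. The model $\cM_d(L,R)$ consists of the distributions for which $f_\x$ is any nondegenerate Gaussian density and
\[
\eta=\sigma(\theta),\qquad \theta\text{ a polynomial of degree at most }L,\qquad \E\,\theta(\x)^2\le R^2 .
\]
Let $\nu$ be the law of $\theta(\x)$. We write $\W$ for the $1$-Wasserstein distance between laws on $\R$, or between the laws of two random variables.

An estimate of $\nu$ in $\W$ estimates \eqref{eq:G} for every $g$ such that $g\circ\sigma$ is Lipschitz. The Bayes error is $\epsilon^{\rm Bayes}=\E\,\sigma(-|\theta|)$, and
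\begin{equation}\label{eq:list}
\begin{gathered}
d_{KL}(f_1\|f_0)=\frac{\E\,\theta\sigma(\theta)}{p_1}-\log\frac{p_1}{p_0},\qquad
H^2(f_0,f_1)=1-\frac{\E\sqrt{\sigma(\theta)\sigma(-\theta)}}{\sqrt{p_0p_1}},\\
D_{p_0}(f_0,f_1)=\frac{\E\tanh^2(\theta/2)-(p_0-p_1)^2}{4p_0p_1}.
\end{gathered}
\end{equation}
The integrands are Lipschitz in $\theta$, and $p_1=\E\,\sigma(\theta)$ is bounded away from $0$ and $1$ in terms of $R$. So all four quantities are $\W$-Lipschitz on the laws with second moment at most $R^2$.

In standard Gaussian coordinates we identify a polynomial with its Hermite coefficients,
\[
T=(T_0,\dots,T_L)\quad\longleftrightarrow\quad \sum_{j=0}^L\langle T_j,\mathrm{He}_j\rangle/\sqrt{j!}\,.
\]
Here $T_j$ is a symmetric tensor of order $j$, and $\mathrm{He}_j$ is the Hermite tensor. The $L^2$ norm is then $\|T\|^2=\sum_j\|T_j\|^2$, with the Euclidean norm on tensors. Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $L$, and set
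\[
\Lambda\theta=\Pi\,\sigma(\theta).
\]
We use hypercontractivity freely: $\|q\|_{L^p}\le(p-1)^{j/2}\|q\|$ for $p\ge2$ and $q$ of degree at most $j$ \cite{np}.

\section{Graph-theoretic Basis Functions}\label{sec:basis}

A \emph{network} is a finite set of vertices, each carrying a tensor, together with a pairing of all their index slots. The pairs are called edges, and an edge may not join a vertex to itself. The value of the network is obtained by summing over the indices of all edges. Contracting one vertex at a time and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
|\text{value}|\le\text{the product of the norms of the tensors at the vertices}.
\end{equation}
If some slots are left unpaired, the same bound holds for the norm of the resulting tensor.

A \emph{graph} will mean a loopless multigraph $\Gamma$ with degrees at most $L$. The basis function $H_\Gamma(T)$ is the value of the network with $T_{\deg v}$ at each vertex $v$. For example, a cycle of length $k$ gives $\operatorname{tr}T_2^k$, and two vertices joined by $L$ edges give $\|T_L\|^2$.

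We construct estimates of these functions in a setting slightly wider than $\cM_d(L,R)$. Let $\gamma$ be a Gaussian density with unknown parameters and $\int f_\x^2/\gamma\le\max(1,R^2)$. Suppose we have $n$ independent pairs $(\x_i,Y_i)$ with $\x_i\sim f_\x$ and $|Y_i|\le1$, and $3n$ further independent points drawn from $\gamma$. In $\cM_d(L,R)$ we take $\gamma=f_\x$ and $Y_i=y_i$, and we split the sample into four parts.

Use $n$ of the further points to form a sample covariance matrix $\hat\Sigma$, and call the others $\x_i',\x_i''$. With $\omega$ a primitive cube root of unity, put
\[
\mathbf z_i=\hat\Sigma^{-1/2}(\x_i+\omega\x_i'+\omega^2\x_i''),\qquad
Q_{i,j}=Y_i\operatorname{Re}(\mathbf z_i^{\otimes j})/\sqrt{j!}\quad(0\le j\le L).
\]
The roots of unity remove the unknown mean and supply the Hermite corrections without bias.

\begin{lemma}\label{lem:prep}
Let $\beta=\E[Y\mid\x]f_\x/\gamma$. There are positive constants $\delta_0,B,C_1$, depending only on $L$ and $R$, with the following property. Suppose $\delta\le\delta_0$ and $n\ge d/\delta$. Outside an event of probability at most $2e^{-d}$ determined by $\hat\Sigma$, the tuples $Q_i=(Q_{i,j})_j$ are i.i.d.\ given $\hat\Sigma$, and their conditional law and conditional mean $T$ satisfy
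\begin{equation}\label{eq:obs}
\|T\|^2\le B,\qquad \E\langle Q_{i,j},S\rangle^2\le B\|S\|^2\quad\text{for all $j$ and all $S$ of order $j$}.
\end{equation}
Moreover $\|T-\Pi\beta\|\le C_1\sqrt\delta$ in some affine coordinates that make $\gamma$ standard.
\end{lemma}

For a graph $\Gamma$ with vertex set $V$, place $Q_{i(v),\deg v}$ at each vertex $v$, and average the value over all injective maps $i:V\to\{1,\dots,n\}$. Call the result $\rho_\Gamma$. It is an unbiased estimate of $H_\Gamma(T)$.

\begin{theorem}\label{thm:var}
Let the $Q_i$ be i.i.d.\ with mean $T$ and satisfy \eqref{eq:obs}, and let $n\ge d^{L/2}/\delta$. If $\Gamma$ is connected and has $k$ vertices, then
\[
\operatorname{Var}\rho_\Gamma\le k(B\delta)^k\,\mathbf 1\{\text{every vertex has degree }L\}+o(1)
\]
as $d\to\infty$, uniformly for fixed $\Gamma,L,B,\delta$.
\end{theorem}

The next result plays the role that the Weierstrass theorem has in \cite{wisler}. The same weights serve in every dimension.

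\begin{theorem}\label{thm:complete}
Let $g\circ\sigma$ be Lipschitz and let $\alpha>0$. There are finitely many graphs $\Gamma$ and weights $w_\Gamma$ such that
\[
\Big|\E\,g(\sigma(\theta))-\sum_\Gamma w_\Gamma H_\Gamma(\Lambda\theta)\Big|\le\alpha
\]
for every polynomial $\theta$ of degree at most $L$ with $\|\theta\|\le R$, in any number of standard Gaussian variables.
\end{theorem}

\section{Finite Sample Considerations}\label{sec:finite}

Theorem \ref{thm:complete} does not control the weights, and large weights magnify the noise of the $L$-regular graphs. To obtain the right dependence on the accuracy, we separate the part of the basis that is free of noise.

\subsection{Estimation Error}

For a symmetric tensor $S$ of order $j$ and $1\le a<j$, let $S^{(a)}$ be its unfolding as a $d^a\times d^{j-a}$ matrix, and let $M_a(S)=S^{(a)}S^{(a)\top}$. Given a threshold $\lambda>0$, define
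\[
P_a=\big(M_a(T_L)-\lambda I\big)_+,\qquad 1\le a<L,
\]
where the positive part acts on eigenvalues. We regard $P_a$ as a tensor of order $2a$.

An \emph{anchored graph} is a connected network whose vertices carry tensors from the list $T_0,\dots,T_L,P_1,\dots,P_{L-1}$, with at least one vertex carrying an entry other than $T_L$. Its value is again written $H_\Gamma(T)$.

\begin{theorem}\label{thm:anchor}
In the setting of Theorem \ref{thm:var}, let $\lambda\ge4B\delta$. For every anchored graph $\Gamma$ and every $\alpha>0$, some finite linear combination of the statistics $\rho_{\Gamma'}$ estimates $H_\Gamma(T)$ with root mean squared error at most $\alpha$ for all large $d$. The weights and the required dimension depend only on $\Gamma,\alpha,\lambda,L,B,\delta$.
\end{theorem}

The ratio $\delta$ stays fixed here while $\alpha$ is arbitrary.

\subsection{Approximation Error}

The anchored graphs cannot see everything below the threshold. The next theorem shows that, once $\|T_L\|^2$ is also given, what they miss costs only $O(\sqrt\lambda)$. For a finite set $\cG$ of anchored graphs and a number $K>0$, define a summary vector and a metric on such vectors by
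\[
\mathbf H(T)=\big(\|T_L\|^2,\ (H_\Gamma(T))_{\Gamma\in\cG}\big),\qquad
\Delta(\mathbf a,\mathbf b)=|a_0-b_0|^{1/2}+K\max_{\Gamma\in\cG}|a_\Gamma-b_\Gamma| .
\]

\begin{theorem}\label{thm:stab}
There is $C=C(L,B,R)$ such that for every $\lambda>0$ one can choose $\cG$ and $K$ with the following property. Let $T,\tilde T$ be polynomials of degree at most $L$, in any numbers of standard Gaussian variables, with $\|T\|^2,\|\tilde T\|^2\le B$. Write $\Delta=\Delta(\mathbf H(T),\mathbf H(\tilde T))$. Then
\begin{equation}\label{eq:staba}
\W(T,\tilde T)\le C(\sqrt\lambda+\Delta).
\end{equation}
If $\theta,\tilde\theta$ are polynomials of degree at most $L$ and norm at most $R$, in the variables of $T,\tilde T$ respectively, then
\begin{equation}\label{eq:stabb}
\W(\theta,\tilde\theta)\le C\big(\sqrt\lambda+\Delta+\|T-\Lambda\theta\|+\|\tilde T-\Lambda\tilde\theta\|\big).
\end{equation}
\end{theorem}

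The constant $K$ may be very large. It multiplies only errors that Theorem \ref{thm:anchor} makes arbitrarily small, so it affects the required dimension and leaves the ratio $N/d^{L/2}$ unchanged.

\section{Divergence Estimation}\label{sec:div}

\subsection{Polynomial Log-odds}

Given $\varepsilon$, set $n=\lfloor N/4\rfloor$, $\delta=5\varepsilon^2$ and $\lambda=4B\delta$, and take $\cG,K$ from Theorem \ref{thm:stab}. Call a pair $(T,\theta)$ of polynomials of degree at most $L$, in any dimension, \emph{admissible} if
\[
\|T\|^2\le B,\qquad\|\theta\|\le R,\qquad\|T-\Lambda\theta\|\le C_1\sqrt\delta .
\]
By \eqref{eq:cs}, the summaries of admissible pairs form a bounded set in a finite-dimensional space. Fix a finite table of admissible pairs whose summaries are an $\varepsilon$-net of this set for $\Delta$. The table does not depend on $d$ or on the data. The estimator has three steps.
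\begin{enumerate}
\item Estimate $\|T_L\|^2$ by the statistic of the two-vertex graph. Estimate each $H_\Gamma(T)$, $\Gamma\in\cG$, as in Theorem \ref{thm:anchor} with $\alpha=\varepsilon/(K|\cG|)$. Call the resulting vector $\hat{\mathbf H}$.
\item Select the first entry $(\tilde T,\tilde\theta)$ of the table that minimizes $\Delta(\hat{\mathbf H},\mathbf H(\tilde T))$.
\item Return the law $\hat\nu$ of $\tilde\theta$.
\end{enumerate}
If $\delta>\delta_0$, return the point mass at zero instead.

\begin{theorem}\label{thm:main}
There is $C=C(L,R)$ such that for every $\varepsilon\in(0,1]$ there is $d_0=d_0(L,R,\varepsilon)$ with the following property. If $d\ge d_0$ and $N\ge d^{L/2}/\varepsilon^2$, then
\[
\sup_{\cM_d(L,R)}\E\,\W(\hat\nu,\nu)\le C\varepsilon .
\]
In particular, substituting $\hat\nu$ for $\nu$ estimates the Bayes error and the three divergences in \eqref{eq:list} simultaneously, with expected error $O_{L,R}(\varepsilon)$.
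\end{theorem}

\subsection{Non-parametric Densities}

The same basis applies without the logistic model, and when $f_\x$ is not Gaussian. We need a Gaussian reference that can be sampled, such as a Gaussian background class $f_0$. Consider functions
\[
g(\eta)=a+b\eta+\int_{[0,1]}|\eta-t|\,m(dt),
\]
where $m$ is a signed measure of finite total variation $\|m\|$. These include the Bayes error and every twice continuously differentiable $g$.

\begin{theorem}\label{thm:np}
Let $R\ge1$, and let $\gamma$ be a Gaussian density with unknown parameters such that $\int f_\x^2/\gamma\le R^2$. Suppose that $N$ independent draws from $\gamma$ are available in addition to the labeled sample. With $\Pi$ taken in $L^2(\gamma)$, put
\[
\tau=\sum_{c=0}^1\big\|(I-\Pi)(p_cf_c/\gamma)\big\|_{L^1(\gamma)} .
\]
For $\varepsilon\in(0,1]$, $d\ge d_0(L,R,\varepsilon)$ and $N\ge d^{L/2}/\varepsilon^2$, there is an estimator $\hat G$ such that, for all these distributions,
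\[
\E|\hat G-G(f_0,f_1)|\le C(L,R)\,(|b|+\|m\|)\,\varepsilon+\|m\|\,\tau .
\]
\end{theorem}

The estimator therefore has the approximation error of a density expansion with order $d^L$ terms, from order $d^{L/2}$ samples.

\section{Bounds on Performance}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is $c=c(L,R)>0$ such that the following hold for all $d\ge2$ and $N\ge1$, even when $f_\x$ is known to be standard Gaussian.
\begin{enumerate}
\item Every estimator $\hat\epsilon$ of the Bayes error satisfies
\[
\sup_{\cM_d(L,R)}\E|\hat\epsilon-\epsilon^{\rm Bayes}|\ge c\min\big\{1,(d^{L/2}/N)^{1/2}\big\}.
\]
\item For every learning rule there is a distribution in $\cM_d(L,R)$ with $\epsilon^{\rm Bayes}\le\frac12-c$ on which the expected error of the learned classifier is at least $\frac12-\frac12(L!\,N/d^L)^{1/2}$.
\end{enumerate}
\end{theorem}

The first part matches Theorem \ref{thm:main}. Letting $\varepsilon$ decrease slowly with $d$, we conclude that as $d\to\infty$ the Bayes error can be estimated consistently, uniformly over $\cM_d(L,R)$, if and only if $N/d^{L/2}\to\infty$.

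\section{Conclusion}

For Gaussian features in high dimension and log-odds of fixed degree and bounded second moment, one data-driven basis recovers the law of the log-odds at the optimal sample size. At fixed accuracy this size is of the order of the square root of the number of parameters. It is also the order needed merely to detect that the labels depend on the features.

The result concerns sample complexity. We have no explicit bound on $d_0$ or on the size of the table, and we do not claim a practical algorithm. Future work could seek an effective version of Theorem \ref{thm:stab}, which would allow $\varepsilon$ to decrease at a stated rate with $d$, and an extension to non-Gaussian reference distributions.

\appendices

\section{Proofs of Lemma \ref{lem:prep} and Theorem \ref{thm:var}}

\begin{proof}[Proof of Lemma \ref{lem:prep}]
Let $\gamma$ have mean $\mu$ and covariance $\Sigma$, and put $\mathbf A=\hat\Sigma^{-1/2}\Sigma^{1/2}$. Then $(\mathbf A^\top\mathbf A)^{-1}$ is the sample covariance of $n$ standard Gaussian vectors. With probability at least $1-2e^{-d}$ it is within $O(\sqrt{d/n})$ of $I$ in operator norm \cite[Sec.~4.7]{vershynin}. On this event, for small $\delta_0$, the polar decomposition gives an orthogonal matrix $\mathbf O$ with $\|\mathbf A-\mathbf O\|_{\rm op}=O(\sqrt\delta)$ and $\|\mathbf A\|_{\rm op}\le2$. Condition on such a $\hat\Sigma$.

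Write $\mathbf u=\Sigma^{-1/2}(\x-\mu)$, and define $\mathbf u',\mathbf u''$ likewise. Since $1+\omega+\omega^2=0$, we have $\mathbf z=\mathbf A\mathbf w$ with $\mathbf w=\mathbf u+\omega\mathbf u'+\omega^2\mathbf u''$. Since $\omega^2+\omega^4=-1$,
\[
\E\big[e^{\mathbf t^\top\mathbf w}\mid\mathbf u,Y\big]=e^{\mathbf t^\top\mathbf u-|\mathbf t|^2/2},
\]
which is the generating function of the Hermite tensors. Hence $T_j$ is $\mathbf A^{\otimes j}$ applied to the $j$th Hermite coefficient of $\beta$ in the coordinates $\mathbf u$. Replacing $\mathbf A$ by $\mathbf O$ gives the coefficient in the coordinates $\mathbf{Ou}$. This changes it by $O(\sqrt\delta)$, because $\|\beta\|\le\max(1,R)$.

If $\x$ were drawn from $\gamma$, then $\mathbf w/\sqrt3$ would be a standard complex Gaussian vector, so $\E_\gamma|\langle\mathbf w^{\otimes j},S\rangle|^2\le3^jj!\|S\|^2$. By Cauchy--Schwarz and hypercontractivity,
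\[
\E\langle Q_{i,j},S\rangle^2\le\frac{\max(1,R)}{j!}\big(\E_\gamma|\langle\mathbf z^{\otimes j},S\rangle|^4\big)^{1/2}\le B_j\|S\|^2
\]
for a constant $B_j=B_j(R)$. This also gives $\|T_j\|^2\le B_j$. Take $B=\sum_jB_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Fix an assignment of the edges to slots at each vertex. Substituting $Q_i=T+(Q_i-T)$ gives
\[
\rho_\Gamma-H_\Gamma(T)=\sum_{\emptyset\ne J\subseteq V}U_J,
\]
where $U_J$ has centered observations at the vertices in $J$ and has $T$ elsewhere. Let $\Gamma_J$ be the tensor against which the centered observations are contracted. It is the tensor product of the partial network on $V\setminus J$ with one identity matrix for each of the $e(J)$ edges inside $J$. By \eqref{eq:cs},
\[
\|\Gamma_J\|^2\le d^{e(J)}B^{k-|J|}.
\]

Write $l=|J|$ and $(n)_l=n(n-1)\cdots(n-l+1)$. Then $U_J$ is an average of $(n)_l$ terms. By independence and \eqref{eq:obs}, each term has second moment at most $B^l\|\Gamma_J\|^2$. Terms that use different sets of observations are uncorrelated. Therefore
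\[
\E U_J^2\le l!\,B^kd^{e(J)}/(n)_l .
\]
If $J\ne V$, connectedness gives an edge leaving $J$, so $2e(J)\le Ll-1$. The same holds for $J=V$ if some degree is below $L$. In these cases $\E U_J^2=O(d^{-1/2})$.

It remains to treat $J=V$ when every degree is $L$. Let $\mathbf C\preceq BI$ be the covariance of $Q_{i,L}$. Let a permutation $\pi$ of $V$ act on the $k$ blocks of $L$ slots of $\Gamma_V$, and let $\bar\Gamma$ be the average of the tensors $\pi\Gamma_V$. Then
\[
\E U_V^2=\frac{k!}{(n)_k}\langle\bar\Gamma,\mathbf C^{\otimes k}\bar\Gamma\rangle
\le\frac{B^k}{(n)_k}\sum_\pi\langle\Gamma_V,\pi\Gamma_V\rangle .
\]
Each inner product on the right is $d$ raised to the number of cycles in the union of two pairings of the $Lk$ slots. That number is $Lk/2$ if $\pi$ preserves the pairing, and is smaller otherwise. By connectedness, a permutation that preserves the pairing is determined by the image of one vertex, so there are at most $k$ of them. Thus $\E U_V^2\le k(B\delta)^k+o(1)$. The triangle inequality in $L^2$ completes the proof.
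\end{proof}

\section{Proof of Theorem \ref{thm:anchor}}\label{app:anchor}

Suppose $\Gamma$ has $l$ vertices carrying some $P_a$, and $k_0$ other vertices. If $l=0$, some degree is below $L$ and Theorem \ref{thm:var} applies. Assume $l\ge1$.

Mergelyan's theorem \cite[Thm.~20.5]{rudin} states that on a compact subset of $\mathbb C$ with connected complement, every continuous function that is holomorphic in the interior is a uniform limit of polynomials. Apply it on $\{|z|\le\lambda\}\cup[0,B]$ to the function equal to $0$ on the disk and to $1-\lambda/z$ elsewhere. For $\alpha_1\in(0,1)$ we obtain a polynomial $\psi(z)=\sum_qc_qz^q$ within $\alpha_1$ of this function. By conjugate symmetry we may take the $c_q$ real. Cauchy's estimate on the disk gives $|c_q|\le\alpha_1\lambda^{-q}$.

The matrix $M=M_a(T_L)$ is positive semidefinite with trace at most $B$, so
\[
\|M\psi(M)-P_a\|\le\alpha_1\|M\|\le\alpha_1B .
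\]
Replace every $P_a$ by the corresponding $M\psi(M)$. By \eqref{eq:cs}, this changes $H_\Gamma(T)$ by $O_{\Gamma,B}(\alpha_1)$, uniformly in $d$.

The power $M^{q+1}$ is a chain of $2(q+1)$ copies of $T_L$, joined alternately by $L-a$ and $a$ edges. The modified value is therefore a finite linear combination of values of connected graphs. Estimate each by its statistic $\rho$. By Theorem \ref{thm:var} and $k\le2^k$, the statistic of a connected graph with $k$ vertices has standard deviation at most $(\lambda/2)^{k/2}+o(1)$. The standard deviation of the combination is thus at most
\[
(\lambda/2)^{k_0/2}\Big(\sum_q|c_q|(\lambda/2)^{q+1}\Big)^l+o(1)\le(\lambda/2)^{k_0/2}(\alpha_1\lambda)^l+o(1).
\]
Choose $\alpha_1$ small and then $d$ large. \hfill$\square$

\section{Proof of Theorem \ref{thm:stab}}

We pass to a limit in which all anchored values agree exactly. There we split $T$ into a part whose law is fixed by these values and an independent remainder that is close to Gaussian. Constants in $O(\cdot)$ depend only on $L,B,R$, and never on $\lambda$.

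\subsection{Passage to the Limit}

Enumerate the anchored graphs. Suppose that for some $C$ and $\lambda$ no choice of $\cG,K$ works. Taking the first $m$ anchored graphs and $K=m$ gives a sequence of counterexamples indexed by $m$. After passing to a subsequence, they all violate the same inequality, \eqref{eq:staba} or \eqref{eq:stabb}. The left sides are bounded, so $H_\Gamma(T)-H_\Gamma(\tilde T)\to0$ for every anchored $\Gamma$.

Take all limits along a fixed nonprincipal ultrafilter. Let $s$ be the limit of
\[
\sqrt\lambda+\big|\|T_L\|^2-\|\tilde T_L\|^2\big|^{1/2},
\]
with $\|T-\Lambda\theta\|+\|\tilde T-\Lambda\tilde\theta\|$ added in the case of \eqref{eq:stabb}. The limit of the left side is at least $Cs$, and $s>0$. We will show that this limit is $O(s)$. That is a contradiction once $C$ exceeds a constant depending only on $L,B,R$.

The \emph{ultraproduct} of a sequence of Hilbert spaces is the Hilbert space of bounded sequences, with the limiting inner product, modulo the sequences of limiting norm zero. Let $\cH_j$ be the ultraproduct of the spaces of symmetric tensors of order $j$. We view it inside the ultraproduct of the Gaussian $L^2$ spaces. Let $\cH$ be the algebraic direct sum of the $\cH_j$, $j\ge0$. From now on $T$ and $\theta$ are elements of $\cH_{\le L}$, and $\Pi$ projects onto $\cH_{\le L}$. Tildes denote the same objects for the second sequence.

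By \eqref{eq:cs}, networks are continuous multilinear forms on ultraproducts of tensor spaces. A finite tuple $V$ in $\cH$ has a limiting joint law. By hypercontractivity, expectations of continuous functions of polynomial growth converge, and so do Wasserstein distances. For Lipschitz or polynomial $\phi$, the element $\phi(V)$ is defined term by term.

Write $S\odot_rS'$ for the symmetrization of the contraction of $r$ slots of $S$ with $r$ slots of $S'$. Write $S[A]$ for the contraction of $S$ with all the slots of $A$. The product formula and Gaussian integration by parts \cite[Ch.~2]{np} pass to the limit. For $S\in\cH_j$ and $S'\in\cH_{j'}$ they give
\begin{equation}\label{eq:prod}
SS'=\sum_{r=0}^{\min(j,j')}c_r\,S\odot_rS',\qquad
\nabla S\cdot\nabla S'=\sum_{r=1}^{\min(j,j')}r\,c_r\,S\odot_rS',
\end{equation}
\begin{equation}\label{eq:ibp}
j\,\E[S\phi(V)]=\sum_i\E[\partial_i\phi(V)\,\nabla S\cdot\nabla V_i].
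\end{equation}
Here $c_r>0$ depends only on $j,j',r$, and equals $1$ when $j=j'=r$. The function $\phi$ is continuously differentiable, with gradient of polynomial growth.

For $S\in\cH_j$ with $j\ge1$, put
\[
\|S\|_*=\sup\{\|S[A]\|:\ A\in\cH_a,\ 1\le a<j,\ \|A\|\le1\},
\]
with $\|S\|_*=0$ if $j=1$. This is the limit of the largest operator norm of an unfolding. Call $S$ \emph{regular} if $\|S\|_*=0$. For $1\le r<j$ we have $\|S\odot_rS'\|\le\|S\|_*\|S'\|$. Hence, by \eqref{eq:prod},
\begin{equation}\label{eq:grad}
\|\nabla S\cdot\nabla h-j\langle S,h\rangle\|\le C_j\|S\|_*\|h\|\qquad(h\in\cH_{\le j}).
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $Z_1,\dots,Z_k$ be regular, and let $F\in\cH$ satisfy $\nabla Z_i\cdot\nabla F=0$ for all $i$. Then $Z=(Z_i)$ is a centered Gaussian vector independent of $F$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:grad} with $S$ the one of $Z_i,Z_l$ that has the higher order. This gives $\nabla Z_i\cdot\nabla Z_l=j_i\langle Z_i,Z_l\rangle$, where $j_i$ is the order of $Z_i$. Let $\chi(t,w)$ be the joint characteristic function of $(Z,F)$. By \eqref{eq:ibp}, $\partial_{t_i}\chi=-\sum_l\langle Z_i,Z_l\rangle t_l\,\chi$. Thus $\chi(t,w)=\exp(-\frac12\|\sum_it_iZ_i\|^2)\,\chi(0,w)$.
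\end{proof}

\subsection{Subalgebras Determined by the Anchored Graphs}

\begin{lemma}\label{lem:alg}
There are closed subspaces $\cK_j\subseteq\cH_j$ and $\tilde\cK_j\subseteq\tilde\cH_j$, with $\cK_0=\tilde\cK_0=\R$, and a linear isometry $\iota$ from $\cK=\bigoplus_j\cK_j$ onto $\tilde\cK=\bigoplus_j\tilde\cK_j$ that preserves orders, such that:
\begin{enumerate}
\item[(i)] $\cK$ is closed under all the operations $\odot_r$, and $\iota$ commutes with them. So $\iota$ is an isomorphism of algebras.
\item[(ii)] $T_j\in\cK$ and $\iota T_j=\tilde T_j$ for $j<L$. Also $\langle T_L,S\rangle=\langle\tilde T_L,\iota S\rangle$ for $S\in\cK_L$.
\item[(iii)] $T_L[A]\in\cK$ for $A\in\cK_a$, $1\le a\le L$.
\item[(iv)] $S[A]\in\cK$ for $S\in\cK_j$ and every $A\in\cH_a$, $1\le a<j$.
\item[(v)] $\|T_L[A]\|^2\le\lambda\|A\|^2$ for every $A\in\cH_a$ orthogonal to $\cK_a$, $1\le a<L$.
\end{enumerate}
Properties (iii)--(v) also hold with tildes.
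\end{lemma}

\begin{proof}
Consider countable families of pairs $(S,\tilde S)\in\cH_j\times\tilde\cH_j$, of varying orders $j\ge1$. Extend the term \emph{anchored} to connected networks that may also carry members of the family, still requiring at least one vertex with a label other than $T_L$. Call the family \emph{matched} if every anchored network has the same value as its counterpart with tildes. The family $\{(T_j,\tilde T_j):1\le j<L\}$ is matched, and $T_0=\tilde T_0$. We describe two ways to enlarge a matched family.

\emph{Contractions.} We may add $S\odot_rS'$ for members $S,S'$ and $r\ge0$, or $T_L\odot_rS$ for a member $S$ and $r\ge1$. Each is paired with its counterpart, and scalars are omitted. A vertex carrying the new tensor expands into an average of configurations of two vertices. Every connected component of each resulting network is anchored. So the enlarged family is matched.

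\emph{Ranges.} Let $M$ be either $P_a$ or $M_a(S)$ for a member $S$. It is represented by positive semidefinite matrices with trace at most some $b$. Let $\mu_1\ge\mu_2\ge\cdots$ be those limits of their ordered eigenvalues that are positive, and let $e_i\in\cH_a$ be given by the corresponding orthonormal eigenvectors. In each matrix, the eigenvalues after the first $k$ are at most $b/k$, and their squares sum to at most $b^2/k$. Hence
\[
M=\sum_i\mu_i\,e_i\otimes e_i
\]
in the ultraproduct of the tensors of order $2a$. Let $E$ be the closed span of the $e_i$. If $A\perp E$ then $\langle A,MA\rangle=0$. When $M=M_a(S)$ and $S$ has order $j$, this says that $S[A]=0$ for $A\perp E$. By duality, $E$ then contains $S[A']$ for every $A'\in\cH_{j-a}$.

We claim that a dense sequence in $E$ and a dense sequence in $\tilde E$ can be added as matched pairs. We choose them at random. Let
\[
A_l=\sum_i\mu_i\,\xi_{l,i}\,e_i\qquad(l\ge1),
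\]
with independent standard normal $\xi_{l,i}$, and define $\tilde A_l$ likewise from $\tilde M$. The law of $A_l$ has full support in $E$, so $(A_l)$ is almost surely dense in $E$. Let $\mathbf h\in\R^{\mathbb N}$ list the values of all anchored networks of the enlarged family, and let $\tilde{\mathbf h}$ be its counterpart.

By Wick's formula, a joint moment of $\mathbf h$ is a sum over pairings of the vertices that carry the same $A_l$. Each pair contributes $\sum_i\mu_i^2e_i\otimes e_i$, which we write as two vertices carrying $M$ and joined by $a$ edges. No loop is created, even if the paired vertices were adjacent. The infinite sums are therefore justified by truncation and \eqref{eq:cs}. If $M=M_a(S)$, expand each $M$ into two copies of $S$. Every component of the result is an anchored network of the old family. So $\mathbf h$ and $\tilde{\mathbf h}$ have the same joint moments.

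They also have the same law. Fix coordinates $h_1,\dots,h_k$, and let $X=\sum_l\|A_l\|^2$, summed over the finitely many $l$ that occur in them. Then $X$ is a sum of coordinates of $\mathbf h$, it has a finite exponential moment, and each $|h_i|$ is bounded by a polynomial in $X$. For a monomial $\Phi$ in $h_1,\dots,h_k$, the function $z\mapsto\E[\Phi e^{-zX}]$ is analytic on a half-plane $\operatorname{Re}z>-c$ with $c>0$. Its derivatives at zero are joint moments, so it agrees with its counterpart for all $z\ge0$. The bounded vector
\[
(e^{-X},\,h_1e^{-X},\dots,h_ke^{-X})
\]
thus has the same moments, and hence the same law, as its counterpart. Dividing by the first coordinate shows that $(h_1,\dots,h_k)$ does too.

The vector $\mathbf h$ is a continuous function of $(A_l)$ on the Polish space $E^{\mathbb N}$. By inner regularity, there is a compact set of probability greater than $1/2$ consisting of dense sequences. Choose one on each side. Their images are compact, and each has measure greater than $1/2$ under the common law. So the images intersect, and a common point gives the required sequences. This proves the claim.

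Now perform countably many rounds. In each round apply, one after another, all the enlargements available at its start. Increasing unions of matched families are matched, because networks are finite. Let $\cK_j$ be the closed span of the members of order $j$ in the final family, and similarly $\tilde\cK_j$. Inner products of members are anchored values, so $S\mapsto\tilde S$ extends to an isometry $\iota$, which we take to be the identity on constants.

Matching gives (ii), and the contractions give (i) and (iii). The ranges of the matrices $M_a(S)$ give (iv). Finally, if $A\perp\cK_a$ then $\langle A,P_aA\rangle=0$, and (v) follows from $M_a(T_L)\preceq P_a+\lambda I$.
\end{proof}

\begin{lemma}\label{lem:law}
For every $j$, the elements of $\cK_{\le j}$ that are polynomials in regular elements of $\cK$ are dense in $\cK_{\le j}$. The map $\iota$ preserves joint laws. For $V\in\cK$ and Lipschitz $\phi$,
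\begin{equation}\label{eq:commute}
\Pi\phi(V)\in\cK_{\le L},\qquad\iota\,\Pi\phi(V)=\Pi\phi(\iota V).
\end{equation}
\end{lemma}

\begin{proof}
An element $Z\in\cK_j$ is regular if and only if it is orthogonal to all $A\odot_0A'$ with $A\in\cK_a$, $A'\in\cK_{j-a}$ and $1\le a<j$. Necessity is clear. For sufficiency, (iv) shows that the operator $A\mapsto Z[A]$ from $\cH_a$ to $\cH_{j-a}$ and its adjoint both have range in $\cK$. Its bilinear form vanishes on $\cK_a\times\cK_{j-a}$, so the operator is zero. In particular, $\iota$ preserves regularity.

So $\cK_j$ is the closed span of its regular elements and of these products. By \eqref{eq:prod}, $A\odot_0A'$ is a multiple of $AA'$ plus an element of $\cK_{\le j-2}$. Multiplication is continuous in bounded degree, and the density statement follows by induction on $j$.

If $Z$ is a tuple of regular elements of $\cK$, then Lemma \ref{lem:gauss} with $F=0$ shows that $Z$ and $\iota Z$ are Gaussian with the same covariance. For polynomials $\Phi$ we have $\iota\Phi(Z)=\Phi(\iota Z)$. By density, $\iota$ preserves all joint laws.

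For \eqref{eq:commute}, approximate $V$ by some $\Phi(Z)$. Polynomials are dense in $L^2$ of the Gaussian law of $Z$, so $\phi\circ\Phi$ can be approximated there by a polynomial $\Psi$. This makes
\[
\|\phi(V)-\Psi(Z)\|=\|\phi(\iota V)-\Psi(\iota Z)\|
\]
arbitrarily small. Since $\Psi(Z)\in\cK$ and $\iota$ preserves orders, $\Pi\Psi(Z)\in\cK_{\le L}$ and $\iota\Pi\Psi(Z)=\Pi\Psi(\iota Z)$. Pass to the limit.
\end{proof}

\subsection{The Remainder and the Proof of \eqref{eq:staba}}

Let $T_\cK$ be the projection of $T$ onto $\cK_{\le L}$. By (ii),
\[
T=T_\cK+F,\qquad\tilde T=\iota T_\cK+\tilde F,
\]
where $F\in\cH_L$ is orthogonal to $\cK$ and $\tilde F\in\tilde\cH_L$ is orthogonal to $\tilde\cK$. Moreover $\|F\|^2-\|\tilde F\|^2=\|T_L\|^2-\|\tilde T_L\|^2$, so
\begin{equation}\label{eq:norms}
\big|\|F\|-\|\tilde F\|\big|\le s .
\end{equation}

Let $A\in\cK_a$ with $1\le a\le L$. Then $F[A]\in\cK_{L-a}$ by (i) and (iii). For every $A'\in\cK_{L-a}$ we have $\langle F[A],A'\rangle=\langle F,A\odot_0A'\rangle=0$. Hence $F[A]=0$.

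If instead $A\in\cH_a$ is orthogonal to $\cK_a$ and $1\le a<L$, then (iv) and duality give $(T_L-F)[A]=0$. So $\|F[A]\|\le\sqrt\lambda\|A\|$ by (v). Together these two cases show that
\begin{equation}\label{eq:small}
\|F\|_*\le\sqrt\lambda\le s .
\end{equation}

Let $Z\in\cK_j$ be regular. The contractions $F\odot_rZ$ vanish for $1\le r<j$ by regularity, and for $r=j\le L$ because $F[Z]=0$. So $\nabla F\cdot\nabla Z=0$. Lemma \ref{lem:gauss}, the chain rule and the density statement of Lemma \ref{lem:law} now give
\begin{equation}\label{eq:indep}
F\text{ is independent of }V\quad\text{and}\quad\nabla F\cdot\nabla V=0\qquad\text{for every }V\in\cK .
\end{equation}

Let $\xi$ be a centered normal variable of variance $\|F\|^2$, independent of everything else. For smooth Lipschitz $\phi$, the Stein equation
\[
\|F\|^2\zeta'(x)-x\zeta(x)=\phi(x)-\E\phi(\xi)
\]
has the solution
\begin{equation}\label{eq:stein}
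\zeta(x)=-\int_0^1\E\,\phi'\big(tx+\sqrt{1-t^2}\,\xi\big)\,dt,
\end{equation}
and $\|F\|\,\|\zeta'\|_\infty\le\|\phi'\|_\infty$ \cite[Sec.~3.5]{np}. By \eqref{eq:ibp},
\[
\E\phi(F)-\E\phi(\xi)=\E\big[\zeta'(F)\big(\|F\|^2-|\nabla F|^2/L\big)\big].
\]
By \eqref{eq:grad} and \eqref{eq:small}, this is $O(s\|\phi'\|_\infty)$. The same arguments apply to $\tilde F$. With \eqref{eq:norms} they give
\begin{equation}\label{eq:WF}
\W(F,\xi)=O(s),\qquad\W(F,\tilde F)=O(s).
\end{equation}
The variables $T_\cK$ and $\iota T_\cK$ have the same law and are independent of $F$ and $\tilde F$ respectively. Hence $\W(T,\tilde T)=O(s)$, which proves \eqref{eq:staba}.

\subsection{The Log-odds and the Proof of \eqref{eq:stabb}}

First, $\Lambda$ is strongly monotone on balls. Let $\theta_1,\theta_2\in\cH_{\le L}$ have norm at most $r$. Put $h=\theta_1-\theta_2$ and $t=3^{L+1}r$. The event that $|\theta_1|$ or $|\theta_2|$ exceeds $t$ has probability at most $2r^2/t^2$. Since $\|h\|_{L^4}^2\le3^L\|h\|^2$, this event carries less than half of $\E h^2$. Thus
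\begin{equation}\label{eq:mono}
\langle\Lambda\theta_1-\Lambda\theta_2,\theta_1-\theta_2\rangle\ge\kappa(r)\|\theta_1-\theta_2\|^2,\qquad\kappa(r)=\tfrac12\sigma'(3^{L+1}r).
\end{equation}
Write $\kappa=\kappa(R)$.

Next let $V\in\cK_{\le L}$ and $|c|\le1/\kappa$. Put $\bar\sigma(y)=\E\,\sigma(y+c\xi)$ and $b=\E\,\sigma'(V+c\xi)$. We claim that, in norm,
\begin{equation}\label{eq:expand}
\Lambda(V+cF)=\Pi\bar\sigma(V)+cbF+O(s).
\end{equation}
Let $\zeta(y,\cdot)$ be the solution \eqref{eq:stein} for $\phi(x)=\sigma(y+cx)$. The function $\zeta$ and its first partial derivatives are $O(1)$, and $\E\,\zeta(V,\xi)=-cb$. Take a unit vector $h\in\cH_{\le L}$. With $\zeta$ evaluated at $(V,F)$, the Stein equation and \eqref{eq:ibp} give
\[
\E\big[h\big(\sigma(V+cF)-\bar\sigma(V)\big)\big]
=\E\big[h\,\partial_x\zeta\,\big(\|F\|^2-|\nabla F|^2/L\big)\big]-\tfrac1L\E[\zeta\,\nabla F\cdot\nabla h].
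\]
There is no term in $\partial_y\zeta$, because $\nabla F\cdot\nabla V=0$. By \eqref{eq:grad} and \eqref{eq:small}, the right side is $-\langle F,h\rangle\,\E\,\zeta(V,F)+O(s)$. By \eqref{eq:indep} and \eqref{eq:WF}, $\E\,\zeta(V,F)=-cb+O(s)$. This proves \eqref{eq:expand}.

We now show that $\theta$ is close to the closed subspace $\mathcal E=\cK_{\le L}+\R F$, which contains $T$. The function $w\mapsto\E\log(1+e^w)-\langle T,w\rangle$ is continuous and convex, so it attains its minimum on the ball of radius $R$ in $\mathcal E$. Let $\vartheta=V+cF$ be a minimizer, with $c=0$ if $F=0$. Then
\begin{equation}\label{eq:vi}
\langle\Lambda\vartheta-T,\vartheta-w\rangle\le0\qquad(w\in\mathcal E,\ \|w\|\le R).
\end{equation}
Take $w=V$. Since $\langle\Lambda V,F\rangle=0$ and $\langle T,F\rangle=\|F\|^2$, inequalities \eqref{eq:mono} and \eqref{eq:vi} give
\[
\kappa c^2\|F\|^2\le\langle\Lambda\vartheta-\Lambda V,cF\rangle\le c\|F\|^2 .
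\]
So $|c|\le1/\kappa$. By \eqref{eq:expand} and \eqref{eq:commute}, $\Lambda\vartheta$ is within $O(s)$ of $\mathcal E$.

Write $\theta=\theta_\parallel+\theta_\perp$, where $\theta_\parallel$ is the projection onto $\mathcal E$. Then $\|\theta_\perp\|\le\|\vartheta-\theta\|$. Using \eqref{eq:mono}, the bound $\|T-\Lambda\theta\|\le s$, and \eqref{eq:vi} with $w=\theta_\parallel$, we get
\[
\begin{aligned}
\kappa\|\vartheta-\theta\|^2&\le\langle\Lambda\vartheta-T,\vartheta-\theta\rangle+s\|\vartheta-\theta\|\\
&\le|\langle\Lambda\vartheta,\theta_\perp\rangle|+s\|\vartheta-\theta\|\le O(s)\,\|\vartheta-\theta\| .
\end{aligned}
\]
Hence $\|\vartheta-\theta\|=O(s)$. Since $\Lambda$ is Lipschitz, also $\|\Lambda\vartheta-T\|=O(s)$. Comparing the orthogonal components in \eqref{eq:expand} yields
\begin{equation}\label{eq:two}
\|\Pi\bar\sigma(V)-T_\cK\|=O(s),\qquad|cb-1|\,\|F\|=O(s).
\end{equation}

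Finally, put $\tilde\vartheta=\iota V+c\tilde F$ and apply \eqref{eq:expand} on the second side. The corresponding $\bar\sigma$ and $b$ differ uniformly by $O(s)$ from those above, by \eqref{eq:norms} and because $\iota V$ has the law of $V$. By \eqref{eq:commute}, \eqref{eq:two} and \eqref{eq:norms},
\[
\Lambda\tilde\vartheta=\iota\,\Pi\bar\sigma(V)+cb\tilde F+O(s)=\iota T_\cK+\tilde F+O(s)=\Lambda\tilde\theta+O(s).
\]
Inequality \eqref{eq:mono} with $r=R+\sqrt B/\kappa$ gives $\|\tilde\vartheta-\tilde\theta\|=O(s)$. By independence and \eqref{eq:WF}, $\W(\vartheta,\tilde\vartheta)\le|c|\,\W(F,\tilde F)=O(s)$. Therefore $\W(\theta,\tilde\theta)=O(s)$, which proves \eqref{eq:stabb}. \hfill$\square$

\section{Proofs of Theorems \ref{thm:complete}, \ref{thm:main} and \ref{thm:np}}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
Since $\|\Lambda\theta\|\le1$, the vector $(H_\Gamma(\Lambda\theta))_\Gamma$, indexed by all graphs, lies in the compact metrizable space $[-1,1]^{\mathbb N}$. By Appendix \ref{app:anchor}, each anchored value is a uniform limit of finite linear combinations of its coordinates. Apply \eqref{eq:stabb} with $T=\Lambda\theta$, $\tilde T=\Lambda\tilde\theta$ and arbitrarily small $\lambda$. It shows that $\E\,g(\sigma(\theta))$ is a uniformly continuous function of this vector, on the set of vectors attained in any dimension. The function extends continuously to the compact closure of that set.

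By the Stone--Weierstrass theorem, it is within $\alpha$ of a polynomial in finitely many coordinates. A product of graph values is the value of the disjoint union, and the empty graph has value $1$. So this polynomial has the required form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The loss never exceeds $2R$. This settles the case $\delta>\delta_0$. It also shows that the exceptional event of Lemma \ref{lem:prep} contributes at most $4Re^{-d}$, which is at most $\varepsilon$ for large $d$.

For large $d$ we have $n\ge N/5\ge d^{L/2}/\delta\ge d/\delta$. Condition on $\hat\Sigma$ outside the exceptional event. Here $\beta=\eta$, so the true pair $(T,\theta)$ is admissible in the coordinates given by Lemma \ref{lem:prep}. The first coordinate of $\hat{\mathbf H}$ is unbiased, and its variance is at most $3B^2\delta^2$ for large $d$ by Theorem \ref{thm:var}. Together with Theorem \ref{thm:anchor}, this gives
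\[
\E\,\Delta(\hat{\mathbf H},\mathbf H(T))\le(3B^2\delta^2)^{1/4}+\varepsilon=O(\varepsilon)
\]
for $d\ge d_0(L,R,\varepsilon)$. The table contains a summary within $\varepsilon$ of $\mathbf H(T)$. The selected entry therefore satisfies
\[
\Delta(\mathbf H(T),\mathbf H(\tilde T))\le2\Delta(\hat{\mathbf H},\mathbf H(T))+\varepsilon .
\]
Both pairs are admissible and $\sqrt\lambda=O(\varepsilon)$. So \eqref{eq:stabb} gives $\E\,\W(\hat\nu,\nu)=O(\varepsilon)$, with a constant depending only on $L$ and $R$. The last assertion follows because $\hat\nu$ has second moment at most $R^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
For $t\in[0,1]$ use the response $Y=y-t$. The function in Lemma \ref{lem:prep} is then
\[
\beta_t=\big((1-t)p_1f_1-t\,p_0f_0\big)/\gamma .
\]
It satisfies $\|\beta_t-\Pi\beta_t\|_{L^1(\gamma)}\le\tau$, and
\[
I_t:=\int|\eta-t|f_\x=\|\beta_t\|_{L^1(\gamma)}\le1 .
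\]
If $\delta>\delta_0$, put $\hat I_t=0$. Otherwise run the first two steps of the estimator, with a table whose summaries form an $\varepsilon$-net for those of all $T$ with $\|T\|^2\le B$. Let $\hat I_t$ be the $L^1$ norm of the selected polynomial $\tilde T$. Outside the exceptional event,
\[
|\hat I_t-I_t|\le\W(T,\tilde T)+C_1\sqrt\delta+\tau ,
\]
and on that event the error is at most $1+\sqrt B$. The preceding proof, with \eqref{eq:staba} in place of \eqref{eq:stabb}, gives $\E|\hat I_t-I_t|\le O(\varepsilon)+\tau$ uniformly in $t$. Take $\hat G=a+b\bar y+\int\hat I_t\,m(dt)$, where $\bar y$ is the mean label. Since $\E|\bar y-p_1|\le N^{-1/2}\le\varepsilon$, the bound follows.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

The symmetric tensors of order $L$ form a space of dimension $D=\binom{d+L-1}{L}\ge d^L/L!$. Let $U$ be uniform on its unit sphere, viewed as a polynomial. Take standard Gaussian features and $\theta=aU$ with $0<a\le\min(1,R)$. Put $\psi_U=2\eta-1=\tanh(aU/2)$. By concavity, hypercontractivity and the Paley--Zygmund inequality, every value of $U$ gives
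\begin{equation}\label{eq:gap}
\tfrac12-\epsilon^{\rm Bayes}=\tfrac12\E_\x|\psi_U|\ge\tfrac a2\,\E_\x\tanh(|U|/2)\ge c_La ,
\end{equation}
where $c_L>0$ depends only on $L$.

A centered $\ell$-Lipschitz function $\phi$ on the unit sphere of $\R^D$ satisfies $\E e^{t\phi}\le e^{t^2\ell^2/(2(D-1))}\le e^{t^2\ell^2/D}$ \cite{ledoux}. For fixed $h\in L^2$, the map $U\mapsto\langle\psi_U,h\rangle$ is odd and $(a\|h\|/2)$-Lipschitz. Thus
\begin{equation}\label{eq:mgf}
\E_U\,e^{t\langle\psi_U,h\rangle}\le\exp\big(t^2a^2\|h\|^2/(4D)\big).
\end{equation}

For the first part, compare the mixture over $U$ of the laws of the sample with its law under $\theta=0$. One observation has likelihood ratio $1+(2y-1)\psi_U(\x)$. Let $U'$ be an independent copy of $U$. Using $\|\psi_{U'}\|\le a/2$ and \eqref{eq:mgf},
\[
1+\chi^2=\E\big(1+\langle\psi_U,\psi_{U'}\rangle\big)^N\le\exp\big(N^2a^4/(16D)\big).
\]
Choose $a=\min(1,R,D^{1/4}/\sqrt N)$. The total variation distance is then below $1/2$. By \eqref{eq:gap}, the Bayes errors under the two hypotheses differ by at least $c_La$. So under one of them $|\hat\epsilon-\epsilon^{\rm Bayes}|\ge c_La/2$ with probability at least $1/4$. This proves the first part.

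For the second part take $a=\min(1,R)$. A classifier $h$ with values $\pm1$ has error $\frac12-\frac12\langle\psi_U,h\rangle$. Condition on the sample features and on any internal randomness of the learning rule, both of which are independent of $U$. The learned classifier $\hat h$ is then one of at most $2^N$ fixed functions. By Jensen's inequality and \eqref{eq:mgf},
\[
\E\langle\psi_U,\hat h\rangle\le\inf_{t>0}\Big(\frac{N\log2}{t}+\frac{ta^2}{4D}\Big)\le\sqrt{N/D}.
\]
For some value of $U$ the expected error is therefore at least $\frac12-\frac12\sqrt{N/D}$, and \eqref{eq:gap} bounds the Bayes error of that distribution. \hfill$\square$

\end{document}
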